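# ON THE EXACT ASYMPTOTIC RISK OF ORDER-PRESERVING ESTIMATORS OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Call an estimator of a density on $R^d$ order-preserving if removing an observation to infinity never raises the estimate. For kernel estimators this means that the kernel is nonnegative, but many nonlinear estimators also qualify. For the integrated squared error of the density and its derivatives up to order $p$, we find the exact asymptotic minimax risk of this class over Sobolev balls of order $r$, $p<r\le p+2$. Nonnegative kernels attain it, and for $p=0$, $r=2$ it is the classical risk of the Epanechnikov estimator. Further smoothness does not improve the rate. For one-sided estimators the same holds with $p+1$ in place of $p+2$.

For $p=0$ and estimators with shrinking windows, we also find the order of the cost of not knowing the radius of the second-order ball. In the same setting, we characterize by elliptic equations the compact sets of Taylor coefficients on which the pointwise rate $n^{-2/(d+4)}$ can be stably improved.

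*AMS 2020 subject classification.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Order-preserving estimator, derivatives of a density, exact minimax risk, Epanechnikov kernel, saturation.

## 1. Introduction and preliminaries.

Suppose that $X_1,\dots,X_n$ are independent with an unknown density $f$ on $R^d$, and fix an integer $p\ge0$. For $d=1$, Singh (1981) determined the exact asymptotic bias and mean squared error of a family of one-sided kernel estimators of $f^{(p)}$. He noted two drawbacks: the kernels that reduce the bias can give negative estimates, and the best bandwidth requires a prior guess about $f$. We ask how far these drawbacks extend beyond the kernel method.

A negative estimate of $f$ is easily repaired (Gajek (1986)). After the repair, however, some observations still count against the density, in the sense that their presence lowers the estimate. We show that every estimator, linear or not, needs this feature in order to profit from higher smoothness. More precisely, Theorems 2.1 and 2.2 determine the minimax risk over Sobolev balls of the estimators that lack it: exactly up to a critical smoothness, and in order beyond. Theorems 2.3 and 2.4 concern $p=0$ and shrinking windows. They give the cost of doing without the prior guess, and the exceptional densities at which faster pointwise convergence is possible.

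Adjoin a point $\infty$ to $R^d$. An estimator is a real Borel function $T(x;y_1,\dots,y_n)$ of $x\in R^d$ and $y_i\in R^d\cup\{\infty\}$, evaluated at $y_i=X_i$.

**DEFINITION 1.1.** $T$ is *order-preserving* if

(a) its value does not increase when any $y_i$ is replaced by $\infty$;

(b) when some of the $y_i$ tend to $\infty$, the other arguments being fixed, it tends to its value with those $y_i$ equal to $\infty$.

It is *one-sided* if replacing any $y_i\notin x+[0,\infty)^d$ by $\infty$ leaves it unchanged. A sequence $T_n$ is *local* if, for some $\delta_n\to0$, replacing any $y_i$ with $|y_i-x|>\delta_n$ by $\infty$ leaves $T_n$ unchanged.

If $K$ vanishes at infinity, the estimator

$$T(x)=(nh^d)^{-1}\sum_{i=1}^n K\big((X_i-x)/h\big) \tag{1.1}$$

is order-preserving exactly when $K\ge0$. Histograms, truncated nearest-neighbor estimators and Grenander's estimator are order-preserving. So are finite maxima, minima, medians and averages of order-preserving estimators. Estimators with plug-in bandwidths generally are not.

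Let $r>p$ be real and $\nu=r-p$. Write $\hat g(\omega)=\int e^{i\omega\cdot u}g(u)\,du$ and $m(\omega)=\sum_{j=0}^p|\omega|^{2j}$, and put

$$\|g\|^2=\sum_{j=0}^p\int|\nabla^jg|^2=(2\pi)^{-d}\int m|\hat g|^2,\qquad [g]^2=(2\pi)^{-d}\int|\omega|^{2\nu}m|\hat g|^2 .$$

We set $\|g\|=\infty$ outside the Sobolev space $H^p$. For $d=1$, $p=0$ and integer $r$, we have $[g]^2=\int(g^{(r)})^2$. Let

$$R(T,L)=\sup\{E_f\|T-f\|^2:\ f\text{ a density on }R^d,\ [f]\le L\}.$$

We treat two cases together. In the *two-sided case*, $R_n(L)$ is the infimum of $R(T,L)$ over all order-preserving $T$, and we put $\Gamma=R^d$, $\nu_0=2$. In the *one-sided case*, $T$ must also be one-sided, and $\Gamma=[0,\infty)^d$, $\nu_0=1$.

Epanechnikov (1969) optimized (1.1) over nonnegative kernels, and Müller (1984) studied smooth optimal kernels. Devroye and Penrod (1984) proved a lower bound for nonnegative kernel estimators that holds at every density. For pointwise loss, Sacks and Ylvisaker (1981) showed that Epanechnikov's kernel is asymptotically minimax among kernels, and Donoho and Liu (1991) bounded the gain from nonlinear estimators by a constant factor. Without any restriction on the estimator, the exact Sobolev risk is given by the constant of Pinsker (1980); see Golubev (1992) and Schipper (1996) for densities. The classical optimality theory has accordingly been criticized (Tsybakov (2009), Section 1.2.4). We know of no published lower bound for the class of all order-preserving estimators. Within that class the classical formula turns out to be exact.

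Deterministic analogues of our rate bound are the saturation of positive linear operators (Korovkin (1960)) and of monotone difference schemes (Harten, Hyman and Lax (1976)). The link between monotone local operators and elliptic equations appears in Alvarez, Guichard, Lions and Morel (1993).

Our main proof uses Pinsker's Gaussian priors and the integration by parts behind the van Trees inequality (Gill and Levit (1995)). The additional step is to keep the prior score and the sample score apart. This attaches a kernel to every estimator, and order preservation makes that kernel nonnegative.

## 2. The results.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is bounded away from $0$ and $\infty$. For a measure $\mu$ on $\Gamma$ of mass at most one, let

$$B(\mu)=\sup_{\omega\ne0}\frac{|1-\hat\mu(\omega)|}{|\omega|^\nu},\qquad V(\mu)=(2\pi)^{-d}\int|\omega|^{2p}|\hat\mu|^2 .$$

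Define

$$C^*=\inf\{B(K)^2+V(K):\ K\text{ a probability density on }\Gamma\}. \tag{2.1}$$

A function $f\ge0$ with $\int f\le1$ defines a law on $R^d\cup\{\infty\}$, with the missing mass at $\infty$. If such an $f$ is smooth and compactly supported, and $T$ is order-preserving, then

$$[f]<L\quad\text{implies}\quad E_f\|T-f\|^2\le R(T,L). \tag{2.2}$$

To see this, replace each observation at $\infty$ by $sY_i$, where the $Y_i$ are independent with a smooth compactly supported density. As $s\to\infty$, the resulting density tends to $f$ in every Sobolev norm, and the estimate converges at every $x$ by (b). By weak compactness of balls, $\|\cdot\|$ is lower semicontinuous under pointwise convergence. Fatou's lemma gives (2.2).

We next introduce the families used for lower bounds. Fix $0<\epsilon<1/8$. Choose a smooth $w_1$ with compact support in $(0,1)^d$, such that $0\le w_1\le1$, $w_1=1$ on some open set, and $\gamma=\int w_1^2\ge1-\epsilon$. Choose a smooth compactly supported $f_1\ge0$, equal to $1-3\epsilon$ on $[0,1]^d$, with $\int f_1\le1-2\epsilon$. Put $w(y)=w_1(y/D)$ and $f_0(y)=D^{-d}f_1(y/D)$, with $D$ so large that

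$$[f_0]\le\epsilon L/8,\qquad \|wg\|\le(1+\epsilon)\|g\|\quad\text{for all }g.$$

Differences of points in the support of $w$ lie in $[-D',D']^d$ for some $D'<D$.

For $k\in Z^d$ let $\omega_k=2\pi k/D$ and $e_k(y)=D^{-d/2}e^{i\omega_k\cdot y}$. Given a finite symmetric set $\Lambda\subset Z^d$, let

$$f_\theta=f_0+w\sum_{k\in\Lambda}\theta_ke_k,\qquad \theta_{-k}=\bar\theta_k .$$

Let $\partial_k$ be the derivative in $\theta_k$, taken as $\frac12(\partial/\partial\,\mathrm{Re}\,\theta_k-i\,\partial/\partial\,\mathrm{Im}\,\theta_k)$ when $k\ne0$. Thus $\partial_kf_\theta=we_k$. Consider a prior density $\varphi^2$, where $\varphi$ is Lipschitz and has a compact support on which

$$\sup|f_\theta-f_0|\le\epsilon D^{-d},\qquad [f_\theta]<L. \tag{2.3}$$

Put $I_k=4\int|\partial_k\varphi|^2$ for $k\in\Lambda$, $I_k=\infty$ otherwise, and

$$J_k=\frac{D^d}{1-4\epsilon}+\frac1\epsilon\Big|\int we_k\Big|^2 .$$

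**LEMMA 2.1.** (Reduction to a nonnegative kernel.) *Let $T$ be order-preserving, and one-sided in the one-sided case, with $R(T,L)<\infty$. There is an integrable $K\ge0$, vanishing off $\Gamma\cap[-D',D']^d$, such that*

$$R(T,L)\ge\Big(\frac{\gamma}{1+\epsilon}\Big)^2\sum_{k\in Z^d}m(\omega_k)\left\{\frac{|1-\hat K(\omega_k)|^2}{I_k}+\frac{|\hat K(\omega_k)|^2}{nJ_k}\right\}. \tag{2.4}$$

PROOF. Let $T^{i,y}$ denote $T$ with $X_i$ replaced by $y$. Put

$$G_\theta(x,y)=\sum_{i=1}^nE_\theta\{T^{i,y}(x)-T^{i,\infty}(x)\}.$$

This is nonnegative and vanishes unless $y-x\in\Gamma$. By (2.3), $f_\theta\ge(1-4\epsilon)D^{-d}$ on $[0,D]^d$, and the mass at $\infty$ is at least $\epsilon$. Finiteness of the risk therefore makes $G_\theta$ integrable over $[0,D]^{2d}$, uniformly in $\theta$. Let $G$ be its prior average, and define

$$K(u)=(\gamma D^d)^{-1}\int w(x)\,G(x,x+u)\,w(x+u)\,dx .$$

Let $Z_k=\int w(T-f_\theta)\bar e_k$. Let $S_k$ be the score in the direction $we_k$. It is the sum over $i$ of $(we_k/f_\theta)(X_i)$ when $X_i\neq\infty$, and of $-\int we_k/(1-\int f_\theta)$ when $X_i=\infty$. Then

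$$E_\theta S_k=0,\qquad E_\theta|S_k|^2\le nJ_k,\qquad E_\theta\{T(x)S_k\}=\int G_\theta(x,y)w(y)e_k(y)\,dy .$$

With $E$ denoting expectation over both $\theta$ and the sample, it follows that $E(Z_kS_k)=\gamma\hat K(\omega_k)$.

For $k\in\Lambda$, $E_\theta Z_k$ is a polynomial in the real coordinates of $\theta$, and $\partial_kE_\theta Z_k=E_\theta(Z_kS_k)-\gamma$. Put $U_k=-2\partial_k\varphi/\varphi$. Integration by parts gives

$$E(Z_kU_k)=\gamma\{\hat K(\omega_k)-1\},\qquad E|U_k|^2=I_k .$$

Since $U_k$ depends only on $\theta$, it is orthogonal to $S_k$. By Bessel's inequality, $E|Z_k|^2$ is at least $\gamma^2$ times the expression in braces in (2.4). For $k\notin\Lambda$ the same follows from $S_k$ alone. Finally,

$$\sum_k m(\omega_k)|Z_k|^2=\|w(T-f_\theta)\|^2\le(1+\epsilon)^2\|T-f_\theta\|^2,$$

and (2.2) applies. □

**THEOREM 2.1.** (Exact asymptotic minimax risk.) *Let $L>0$ and $p<r\le p+\nu_0$. The infimum in (2.1) is positive, finite and attained, and*

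$$R_n(L)\sim C^*L^{2(2p+d)/(2r+d)}\,n^{-2(r-p)/(2r+d)} . \tag{2.5}$$

*This risk is attained asymptotically by estimators (1.1) with nonnegative kernels.*

PROOF. Put $h=(nL^2)^{-1/(2r+d)}$. The right side of (2.5) is $C^*L^2h^{2\nu}=C^*/(nh^{2p+d})$.

*The constant.* Let $\eta$ be a smooth compactly supported probability density on $\Gamma$, even in the two-sided case. Since $\nu\le\nu_0$, $B(\eta)$ is finite, and hence so is $C^*$. Let $q$ range over the even continuous probability densities with compact support in $R^d\setminus\{0\}$, and put

$$\Psi(q,\mu)=\int q(\omega)|\omega|^{-2\nu}|1-\hat\mu(\omega)|^2d\omega+V(\mu).$$

Then $\sup_q\Psi(q,\mu)=B(\mu)^2+V(\mu)$. If this is finite, $\mu$ has mass one and a density in $H^p$.

Vague convergence of measures of bounded mass implies weak convergence of their transforms in $L^2$ of each bounded set. So $V$ and $\Psi(q,\cdot)$ are lower semicontinuous. The set $\mathcal M$ of measures on $\Gamma$ with mass at most one and $V\le C^*+1$ is thus compact and convex.

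By the minimax theorem of Fan (1953), supremum and minimum commute for a real function that is affine in $q$ on a convex set, and convex and lower semicontinuous in $\mu$ on a compact convex set. Hence

$$\sup_q\min_{\mathcal M}\Psi(q,\mu)=\min_{\mathcal M}(B^2+V)=C^* . \tag{2.6}$$

In particular, some density $K^*$ attains $C^*$, and $C^*\ge V(K^*)>0$.

*Upper bound.* Let $K$ be the convolution of $K^*$ with $n^d\eta(n\,\cdot)$. It vanishes at infinity and off $\Gamma$. Also $|\hat K|\le|\hat K^*|$ and $B(K)\le B(K^*)+n^{-\nu}B(\eta)$. For the estimator (1.1), Plancherel's theorem gives

$$R(T,L)\le L^2h^{2\nu}B(K)^2+\sum_{j=0}^p\frac{\int|\nabla^jK|^2}{nh^{2j+d}}\le(C^*+o(1))L^2h^{2\nu}. \tag{2.7}$$

*The prior.* Fix $\epsilon$ and $q$. For $k\neq0$ let

$$\tau_k^2=(1-\epsilon)^2L^2|\omega_k|^{-2r}(2\pi h/D)^dq(h\omega_k),$$

and let $\Lambda=\{0\}\cup\{k:\tau_k>0\}$. Give $\theta_0$ a fixed prior whose density has a smooth square root. Take its support so short that $[\theta_0we_0]\le\epsilon L/8$ and $|\theta_0e_0|\le\epsilon D^{-d}/2$.

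For the moment, let the other $\theta_k$ be centered circular complex normal with $E|\theta_k|^2=\tau_k^2$. All coordinates are independent apart from the relation $\theta_{-k}=\bar\theta_k$. Put $\xi=\sum_{k\ne0}\theta_ke_k$.

Since $[we_k]^2\sim\gamma|\omega_k|^{2r}$ as $|k|\to\infty$, we have $E[w\xi]^2\to\gamma(1-\epsilon)^2L^2$. Multiplication by $w$ is bounded from periodic $H^r$ into $H^r(R^d)$. So, as a function of the standardized normal coordinates, $[w\xi]$ has Lipschitz constant $O(\max\tau_k|\omega_k|^r)=O(h^{d/2})$. By the Gaussian Poincaré inequality, its variance tends to zero.

Next, $\xi$ is a trigonometric polynomial of degree $O(1/h)$ with pointwise variance $O(h^{2r})$. By Bernstein's inequality for such polynomials, $\sup|\xi|$ is at most twice its maximum on a grid of $O(h^{-d})$ points. Hence $\sup|\xi|\to0$ in probability. Therefore

$$A=\max\left\{\frac{[w\xi]}{(1-\epsilon/2)L},\ \frac{2D^d\sup|\xi|}{\epsilon}\right\}$$

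is at most $1-\epsilon/2$ with probability tending to one.

Let $\chi$ be piecewise linear, equal to one on $[0,1-\epsilon/2]$, and decreasing to zero at $1$. Multiply the normal density by $\chi(A)^2$ and renormalize. The resulting prior satisfies (2.3). The normalizing constant tends to one, and $\tau_k|\partial_kA|\to0$ uniformly. Consequently

$$I_k\le(1+o(1))\tau_k^{-2}\quad\text{uniformly in }k\in\Lambda\setminus\{0\}. \tag{2.8}$$

*Lower bound.* Let $T_n$ be estimators of the required kind. Pass to a subsequence along which $R(T_n,L)/(L^2h^{2\nu})$ tends to its lower limit, which we may suppose finite. Let $K_n$ be given by Lemma 2.1. The term $k=0$ of (2.4) shows that $\int K_n\to1$. Along a further subsequence, $h^dK_n(hu)\,du$ converges vaguely to a measure $\mu$ on $\Gamma$ of mass at most one.

Let $\kappa_n$ equal $\hat K_n(\omega_k)$ on the cube of side $2\pi h/D$ centered at $h\omega_k$. These step functions are uniformly bounded. For smooth compactly supported $\psi$, Poisson summation gives

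$$\int\kappa_n\psi=\int K_n(u)\sum_{l\in Z^d}\hat\psi\Big(\frac{u+Dl}{h}\Big)du+o(1).$$

The terms with $l\ne0$ contribute $o(1)$, because $D'<D$. Thus $\int\kappa_n\psi\to\int\hat\psi\,d\mu=\int\hat\mu\psi$, and $\kappa_n\to\hat\mu$ weakly in $L^2$ of each bounded set.

Insert (2.8) in (2.4). Use $m(\omega)\ge|\omega|^{2p}$, and the fact that $J_k\to D^d/(1-4\epsilon)$ as $|k|\to\infty$. After division by $L^2h^{2\nu}$, the sums are bounded below by weighted integrals of $|1-\kappa_n|^2$ and $|\kappa_n|^2$. Apart from the common factor $\gamma^2/(1+\epsilon)^2$, the weights converge, uniformly on compact subsets of $R^d\setminus\{0\}$, to

$$(1-\epsilon)^2q(\omega)|\omega|^{-2\nu}\qquad\text{and}\qquad(1-4\epsilon)(2\pi)^{-d}|\omega|^{2p}.$$

Weak lower semicontinuity now yields

$$\liminf\frac{R(T_n,L)}{L^2h^{2\nu}}\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2(1-4\epsilon)\,\Psi(q,\mu).$$

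Either $\mu\in\mathcal M$ or $\Psi(q,\mu)>C^*$. Since $q$ and $\epsilon$ are arbitrary, (2.6) completes the proof. □

With smooth signed kernels of high order, the calculation (2.7) gives the rate $n^{-2(r-p)/(2r+d)}$ for every $r$. No order-preserving estimator does so.

**THEOREM 2.2.** (Saturation.) *If $r>p+\nu_0$ and $L>0$, then*

$$R_n(L)\asymp n^{-2\nu_0/(2p+2\nu_0+d)}.$$

PROOF. Since $|\hat f|\le1$, the class lies in a ball of order $p+\nu_0$. Theorem 2.1 gives the upper bound.

For the lower bound, let $\Lambda$ consist of $0$ and the $2d$ signed unit vectors, and use any fixed prior satisfying (2.3). We may suppose that $R=R(T,L)$ is small. By (2.4), $|1-\hat K(\omega_k)|\le C\sqrt R$ for $k\in\Lambda$.

Put $t_j=2\pi u_j/D$. In the two-sided case let $\psi(u)=\sum_j(1-\cos t_j)$. In the one-sided case let $\psi(u)=\sum_j\{\sin t_j+M(1-\cos t_j)\}$, with $M$ large. In both cases $\psi(u)\ge c|u|^{\nu_0}$ on $\Gamma\cap[-D',D']^d$. Since $\psi(0)=0$, $\int K\psi$ is a fixed linear combination of the $\hat K(\omega_k)-1$, $k\in\Lambda$. Hence $\int|u|^{\nu_0}K\le C\sqrt R$.

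As $1-\cos t\le|t|^{\nu_0}$, it follows that $\mathrm{Re}\,\hat K(\omega)\ge1/2$ for $|\omega|\le cR^{-1/(2\nu_0)}$. The second terms in (2.4) then give $R\ge cn^{-1}R^{-(2p+d)/(2\nu_0)}$, which is the required bound. □

At the critical smoothness the optimal kernels for $p\le2$ are classical ones.

**COROLLARY 2.1.** (The optimal kernels.) *Let $r=p+\nu_0$ and $p\le2$, and let $d=1$ in the one-sided case. Then $C^*$ is attained by a dilation of the density $K_p$ proportional to*

$$(1-|u|^2)_+^{p+1}\quad\text{(two-sided)},\qquad u^p(1-u)^{p+1}\ \text{ on }(0,1)\quad\text{(one-sided)}.$$

*In particular, for $d=1$ and $p=0$, the two cases give respectively*

$$R_n(L)\sim\tfrac34(L^2/15)^{1/5}n^{-4/5},\qquad R_n(L)\sim(4L^2/3)^{1/3}n^{-2/3}.$$

PROOF. Let $Q(u)=|u|^2/(2d)$ in the two-sided case and $Q(u)=u$ in the one-sided case. We claim that $B(K)\ge\int QK$. In the first case, apply Fatou's lemma to $(1-\mathrm{Re}\,\hat K(\omega))/|\omega|^2$ along each axis and average. In the second, for $s>0$,

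$$\int ue^{-su}K(u)\,du=\frac{4s}\pi\int_0^\infty\frac{\omega\,\mathrm{Im}\,\hat K(\omega)}{(\omega^2+s^2)^2}\,d\omega\le B(K),$$

and we let $s\downarrow0$. For dilations of $K_p$ there is equality, since $1-\cos t\le t^2/2$ and $|1-e^{it}|\le|t|$.

By dilation, it now suffices to prove $V(K)\ge V(K_p)$ for densities $K\in H^p$ on $\Gamma$ with $\int QK=\int QK_p$. Where $K_p>0$, we have $(-\Delta)^pK_p=\alpha-\beta Q$ for some constants $\alpha,\beta$. Up to a positive factor, this function is $d-(d+2p)|u|^2$ in the two-sided case and $p+1-(2p+1)u$ in the one-sided case. It is therefore nonpositive on $\Gamma\cap\{|u|\ge1\}$.

On $|u|=1$ the distribution $(-\Delta)^pK_p$ has no singular part if $p\le1$. If $p=2$, its singular part is a positive multiple of surface measure, because the third radial derivative jumps upward there. So in the interior of $\Gamma$,

$$(-\Delta)^pK_p=\alpha-\beta Q+\sigma,$$

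where $\sigma$ is a nonnegative measure carried by $\{K_p=0\}$. In the one-sided case the derivatives of $K$ and $K_p$ of order below $p$ vanish at $0$. Thus in both cases

$$V(K)-V(K_p)\ge2\int\nabla^pK_p\cdot\nabla^p(K-K_p)=2\int K\,d\sigma\ge0 .$$

The displayed constants follow by minimizing over dilations, starting from $(B,V)=(1/10,3/5)$ and $(1/3,4/3)$. □

For the rest of this section we consider the two-sided case with $p=0$, $r=2$ and $h=n^{-1/(d+4)}$. The law of a local estimator at $x$ depends only on the density in its window $|y-x|\le\delta_n$.

**LEMMA 2.2.** *Let $T_n$ be local and order-preserving. Let $f,g\ge0$ have mass at most $1/2$ in the window at $x$, and let $E=\{T_n(x)\le t\}$.*

(a) *If $f\le g$ in the window, then $P_g(E)\le P_f(E)$.*

(b) *If $f\ge\lambda$ and $f(x+u)-g(x+u)\le\alpha h^2-c|u|^2$ in the window, where $\lambda,\alpha,c>0$, then*

$$P_g(E)^2\le\exp\{C_d\,\lambda^{-1}\alpha^{(d+4)/2}c^{-d/2}\}\,P_f(E).$$

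PROOF. Regard observations outside the window as being at $\infty$. For (a), sample from $g$ and send an observation at $y$ to $\infty$ with probability $1-f(y)/g(y)$.

For (b), part (a) gives $P_g(E)\le P_{f\wedge g}(E)$. For one observation, the chi-square divergence of $f\wedge g$ from $f$, including the atom at $\infty$, is at most

$$2\int(f-g)_+^2/f\le C_d\,\lambda^{-1}\alpha^{(d+4)/2}c^{-d/2}/n,$$

the integral being over the window. Apply the Cauchy–Schwarz inequality to the likelihood ratio of the sample. □

We now ask what is lost without a guess of $L$. For a sequence $T_n$ not depending on $L$, let

$$\rho(L)=\limsup_{n\to\infty}R(T_n,L)/R_n(L).$$

The next proof adapts the arguments of Lepski (1990) and Brown and Low (1996) for pointwise loss. Cai (2008) found a related logarithmic cost under integrated loss for coordinatewise rules.

**THEOREM 2.3.** (The cost of an unknown radius.) *If $T_n$ is local and order-preserving and $\rho(L_0)<\infty$ for some $L_0$, then*

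$$\liminf_{L\to\infty}\rho(L)/(\log L)^{4/(d+4)}>0 .$$

*Some local order-preserving sequence has $\rho(L)=O((\log L)^{4/(d+4)})$ as $L\to\infty$.*

PROOF. Construct $f_0$ and $w$ as before, with $L_0$ in place of $L$. Let $\Omega$ be a closed cube in a neighborhood of which $w=1$. Norm affine functions $l$ by their coefficients. Choose $\zeta>0$ so that, for $|l|\le2\zeta$, the function $f_l=f_0+wl$ satisfies $[f_l]<L_0$ and $|wl|\le\epsilon D^{-d}/2$.

For $L\ge2L_0$ put

$$c=\frac{L}{4d\|w\|},\qquad z(y)=cN^{-2}\sum_{j=1}^d\cos Ny_j,\qquad g_l=f_l+wz .$$

Fix $N=N(L)$ so large that:

- $[g_l]<L$ and $|wz|\le\epsilon D^{-d}/2$;
- the affine function $l_x$ tangent to $z$ at any $x\in\Omega$ has $|l_x|\le\zeta/2$;
- the set $H=\{x\in\Omega:\cos Nx_j<-1/2\text{ for all }j\}$ has measure at least $4^{-d}|\Omega|$.

For $x\in H$ and $|l|\le\zeta$, put $l'=l+l_x+\alpha h^2$. For large $n$ we have $|l'|\le2\zeta$ and, in the window,

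$$f_{l'}(x+u)-g_l(x+u)\le\alpha h^2-c|u|^2/8,$$

with equality at $u=0$. Let $E=\{T_n(x)\le g_l(x)+\alpha h^2/2\}$. Lemma 2.2 and Markov's inequality give

$$P_{g_l}(E)^2\le4\alpha^{-2}h^{-4}\exp\{C_1\alpha^{(d+4)/2}c^{-d/2}\}\,E_{f_{l'}}\big(T_n(x)-f_{l'}(x)\big)^2 .$$

Average over $l$ and $x$. For fixed $x$ the map $l\mapsto l'$ is a translation. By (2.2), the average of the last expectation is therefore at most $2^{d+1}R(T_n,L_0)/|H|\le C_2h^4$. Neither $C_1$ nor $C_2$ depends on $L$.

Take $\alpha=c_0c^{d/(d+4)}(\log c)^{2/(d+4)}$, where $C_1c_0^{(d+4)/2}=d/(d+4)$. For large $L$, the average of $P_{g_l}(E)$ is then at most $1/2$ for all large $n$. Hence $R(T_n,L)\ge|H|\alpha^2h^4/8$, which proves the first assertion.

For the second, let $N_j(x)$ count the observations within $2^{-j}h$ of $x$. Let $v_j$ be $n$ times the volume of that ball, and let $Y_j=N_j/v_j$. Put

$$\lambda_j^2=8dj/v_j,\qquad \mathcal I_j=\{s\ge0:|\sqrt s-\sqrt{Y_j}|\le\lambda_j\}.$$

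Let $W_0=Y_0$, let $W_j$ be the point of the interval $\mathcal I_j$ nearest to $W_{j-1}$, and let $T_n=W_n$. This is local. It is nondecreasing in every count, so it is order-preserving. For fixed $J\ge1$ and $n\geq J$,

$$(T_n-f)^2\le(W_J-f)^2+\sum_{j>J}\mathrm{dist}(f,\mathcal I_j)^2. \tag{2.9}$$

Considering the cases $W_J\le4Y_J$ and $W_J>4Y_J$ separately gives

$$(W_J-Y_J)^2\le9\lambda_J^2Y_J+\min(W_J,4\lambda_J^2)^2.$$

Moreover $W_J\le\max_jY_j$, so the Hardy–Littlewood maximal inequality gives $|\{W_J>s\}|\le C/s$. Thus $\|W_J-Y_J\|^2\le C\lambda_J^2$.

Let $N$ be binomial with mean $\mu$, and let $s^2\ge8$. Chernoff's bound gives $P(|\sqrt N-\sqrt\mu|>s)\le2\min(1,\mu)e^{-s^2}$, and $E(N-\mu)^4\le\mu+3\mu^2$. Hence

$$E\{(N-\mu)^2;\ |\sqrt N-\sqrt\mu|>s\}\le3\mu e^{-s^2/2}.$$

Now $\mathrm{dist}(f,\mathcal I_j)\le|f-EY_j|+|Y_j-EY_j|\,1\{EY_j\notin\mathcal I_j\}$, and $\int EN_j=v_j$. So

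$$E\int\mathrm{dist}(f,\mathcal I_j)^2\le Ch^4\big(L^22^{-4j}+2^{jd}e^{-4dj}\big).$$

Combining these bounds with (2.9), and with (2.7) for $Y_J$, gives $R(T_n,L)\le Ch^4(L^22^{-4J}+J2^{Jd})$. Choose $2^J\asymp(L^2/\log L)^{1/(d+4)}$. □

Finally we consider individual densities at the point $x=0$. Say that $f$ has *jet* $(a,b,A)$, with $a>0$ and $A$ symmetric, if

$$f(u)=a+b\cdot u+\tfrac12u'Au+O(|u|^3).$$

Call a local sequence *superefficient* at $f$ if $T_n(0)-a=o_P(h^2)$. Call it *stably superefficient* if $T_n(0)-a-t_n=o_P(h^2)$ whenever the density in the window is $f+t_n$ with constants $t_n=O(h^2)$. A continuous function $F$ of jets is *elliptic* if $F(a,b,A_1)>F(a,b,A)$ whenever $A_1-A$ is positive definite. This allows degenerate equations.

**THEOREM 2.4.** (The exceptional densities.)

(i) *For every local order-preserving sequence, the jets of the densities at which it is superefficient lie in a Lebesgue null set.*

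(ii) *Let $\mathcal J$ be a nonempty compact set of jets. Some local order-preserving sequence is stably superefficient at every density with jet in $\mathcal J$ if and only if some elliptic $F$ vanishes on $\mathcal J$.*

PROOF. (i) We use the translation argument of Bahadur (1964). Let $P_{a,b,A}$ denote sampling when the density in the window is the polynomial with that jet. Let $\mathcal U$ and $\mathcal V$ be the Borel sets of jets for which, respectively,

$$P_{a,b,A}(T_n>a+h^2/2)\to0\qquad\text{and}\qquad P_{a,b,A}(T_n\le a-h^2/2)\to0 .$$

Fix $b$, $A$ and $c<c_1$. Let $H$ be the set of $a$, in a given compact subset of $(0,\infty)$, such that $(a,b,A+cI)\in\mathcal V$ and $(a,b,A+c_1I)\in\mathcal U$. Put $\pi_n(a)=P_{a,b,A+cI}(T_n\le a-h^2/2)$. Lemma 2.2(b) gives $\liminf\pi_n(a+h^2)>0$ on $H$. On the other hand,

$$\int_H\pi_n(a+h^2)\,da\le\int_H\pi_n+|(H+h^2)\setminus H|\to0 .$$

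By Fatou's lemma, $H$ is null.

Let $\mathcal Z$ consist of the jets with $(a,b,A-cI)\in\mathcal U$ and $(a,b,A+cI)\in\mathcal V$ for all $c>0$. By Lemma 2.2(a), rational $c$ suffice, so $\mathcal Z$ is Borel. By the same lemma, it contains the jet of every density at which $T_n$ is superefficient. Apply the preceding paragraph to all rational $c<c_1$. For fixed $b,A$ and almost every $a$, the line $\{(a,b,A+sI):s\in R\}$ then meets $\mathcal Z$ at most once. Fubini's theorem proves (i).

(ii) We show that both statements are equivalent to the following condition:

(∗) $\mathcal J$ contains no pair $(a,b,A)$, $(a,b,A_1)$ with $A_1-A$ positive definite.

The existence of $F$ clearly implies (∗). So does stable superefficiency: if $f$ and $g$ had such jets, Lemma 2.2(b) for $f+h^2$, $g$ and $t=a+h^2/2$ would give a contradiction.

Assume (∗). By compactness there is a continuous nondecreasing $\beta$ with $\beta(0)=0$ such that

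$$\lambda_{\min}(A-A_1)\le\beta(|a-a_1|+|b-b_1|) \tag{2.10}$$

for any two jets in $\mathcal J$, where $\lambda_{\min}$ is the least eigenvalue. The function

$$F(a,b,A)=\max_{(a_1,b_1,A_1)\in\mathcal J}\{\lambda_{\min}(A-A_1)-\beta(|a-a_1|+|b-b_1|)\}$$

is elliptic and vanishes on $\mathcal J$.

To construct the estimator, let $s=s_n\to\infty$ so slowly that $s=O(\log n)$ and $s^{2d}\beta(\sqrt h)\to0$. Form a list of sets as follows. Take the $2d$ balls of radius $hs$ centered on the axes at distance $hs$ from $0$. For each $v$ in an $s^{-2d-1}$-net of the unit sphere, add the centered ellipsoid with semiaxis $hs^d$ along $v$ and the other semiaxes $h/s$. The number of sets can be taken polynomial in $s$, and each has volume at least a constant times $h^ds$.

For a listed set $S$, let $Y(S)$ be its count divided by $n|S|$. Let $T_n(0)$ be the largest value of $a_1+t$, over $(a_1,b_1,A_1)\in\mathcal J$ and $|t|\le h$, subject to

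$$\frac1{|S|}\int_S\big(a_1+t+b_1\cdot u+\tfrac12u'A_1u\big)\,du\le Y(S)+h^2s^{-1/4}\quad\text{for all listed }S .$$

Put $T_n(0)=-1$ if nothing is feasible. This estimator is local and nondecreasing in the counts.

Suppose the density in the window is $f+t_n$, where $f$ has jet $(a,b,A)\in\mathcal J$. By Bernstein's inequality, each $Y(S)$ is within $h^2s^{-1/4}/2$ of its mean except with probability $2e^{-c\sqrt s}$. The Taylor remainder is $O(h^3s^{3d})$. So, with probability tending to one, the true jet with $t=t_n$ is feasible. On that event $e=T_n(0)-a-t_n\ge0$, and a maximizer satisfies

$$e+\frac1{|S|}\int_S\big\{(b_1-b)\cdot u+\tfrac12u'(A_1-A)u\big\}du\le2h^2s^{-1/4}. \tag{2.11}$$

The balls give $e=O(h^2s^2)$ and $|b_1-b|=O(hs)$. Thus $|a_1-a|+|b_1-b|\le\sqrt h$ for large $n$. By (2.10), some $v$ in the net has $v'(A_1-A)v\ge-\beta(\sqrt h)-O(s^{-2d-1})$. For its ellipsoid, (2.11) gives

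$$0\le e\le Ch^2\{s^{-1/4}+s^{2d}\beta(\sqrt h)\}=o(h^2).\qquad\square$$

## 3. Concluding remarks.

In the one-sided case of Corollary 2.1, the $p$th derivative of the optimal estimator belongs to Singh's family, with kernel $(-1)^pK_p^{(p)}$ and $r=p+1$. Its bandwidth is

$$h=\left\{\frac{(2p+1)\int(K_p^{(p)})^2}{2nL^2\big(\int uK_p\big)^2}\right\}^{1/(2p+3)} .$$

This is the bandwidth proposed in Singh (1981), with $f(x)$ replaced by $1$ and $f^{(r)}(x)^2$ by $L^2$. That choice is therefore asymptotically minimax among all one-sided order-preserving estimators.

The cost of order preservation is simplest to describe for $d=1$, $p=0$ in the two-sided case. If signed kernels are allowed in (2.1), the minimum is Pinsker's constant. The unique minimizer has as its transform a dilation of $(1-|\omega|^r)_+$, so up to dilation it is proportional to

$$u^{-1}\int_0^1\omega^{r-1}\sin(u\omega)\,d\omega .$$

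This is nonnegative for $r\le1$, and negative at $u=2\pi$ for $r>1$. Since $C^*$ is attained, order preservation costs nothing relative to Pinsker's bound when $r\le1$. It costs a constant factor greater than one when $1<r\le2$, about $1.093$ at $r=2$. It costs a power of $n$ when $r>2$.

Theorems 2.1 and 2.2 use the fact that the class places no restriction on where the mass of $f$ lies. If all observations were known to fall in a fixed cube, Definition 1.1 alone would impose essentially nothing. We have not found the optimal kernel explicitly for $p\ge3$. We also do not know whether the lower bound of Theorem 2.3 holds without locality.
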